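# EXACT INTERFERENCE THRESHOLDS FOR CONVEX QoS REGIONS AND TRACTABLE RESOURCE ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quality-of-service (QoS) region of a multiuser system is known to be convex if the interference functions and the inverse QoS mapping are both log-convex. We replace these two assumptions by a trade-off between them. For $N$-antenna MMSE receivers whose interference-to-noise ratio is at most $\iota$ in every spatial direction, we determine this trade-off exactly. A continuous, strictly monotone QoS mapping, common to all users, gives a convex region for all such systems if and only if it satisfies one power-mean inequality with an explicit exponent. In that case weighted QoS optimization is convex after a change of variables. Otherwise, if the mapping is defined for all positive SINR, the problem with individual power limits is NP-hard to approximate within some constant additive error. For $N\ge2$, the threshold is $\iota=1$ for $\log\mathrm{SINR}$ and $\iota=1+2d$ for $1/\mathrm{SINR}^d$, $d>0$.

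## 1. INTRODUCTION

Whether powers and receivers of a wireless network can be optimized efficiently depends on the geometry of the achievable QoS region. Boche, Schubert, Stańczak and Wiczanowski [1] studied this region in an axiomatic model based on [2]. They proved that the feasibility indicator, the optimal powers and the minimum total power are log-convex in the QoS, provided that the interference functions and the inverse QoS mapping are log-convex. This theory was developed further in [3]. It does not cover the beamforming example which motivates [1], since optimal receivers need not yield log-convex interference.

Later results suggest that log-convexity is hard to avoid. It is necessary for the Perron root to be convex for all gain matrices [4], and the exponential is essentially the only change of variables that convexifies all linear interference models [5]. With MMSE receivers and a sum power constraint, the single-cell MSE region is convex for two users but not always for three [6]. Sufficient conditions based on inverse Z-matrices were found in [7] and used algorithmically in [8]. NP-hardness is known for particular utilities, such as the sum rate [9] and, with transmit beamforming, proportional fairness and the harmonic mean [10].

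In this paper we extend the convexity theorems of [1] to a scale of function classes, in which log-convexity is one point. For MMSE receivers with a bounded interference-to-noise ratio (INR), we find all QoS mappings that guarantee convexity. For every other continuous, strictly monotone mapping on $(0,\infty)$, we prove NP-hardness under individual power limits. The proofs follow the conclusions.

We use the following notation. Vectors and matrices are boldface, vector inequalities hold componentwise, and $\preceq$ is the semidefinite order. For $\lambda\in[0,1]$ let
$$M_t(x,x')=\big((1-\lambda)x^t+\lambda x'^t\big)^{1/t},\qquad \varphi_t(x)=(x^t-1)/t,$$
with $M_0(x,x')=x^{1-\lambda}x'^\lambda$ and $\varphi_0=\log$. Means act componentwise and extend to zero arguments by continuity. Inequalities between means are understood for all $\lambda$. The mean $M_t$ is nondecreasing in $t$, and it is concave in $(x,x')$ for $t\le1$.

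**Interference Model.** There are $K$ users with powers $\mathbf p$ and $\mathrm{SINR}_k(\mathbf p)=p_k/\mathcal I_k(\mathbf p)$. As in [1], each $\mathcal I_k$ is continuous, homogeneous of degree one in powers and noise together, nondecreasing in the powers, and strictly increasing in the noise. We normalize the noise power to one. The powers range over a nonempty convex set $\mathcal P\subseteq(0,\infty)^K$ which is *comprehensive*: $\mathbf 0<\mathbf p'\le\mathbf p\in\mathcal P$ implies $\mathbf p'\in\mathcal P$. Total and individual power limits are examples.

An optimal (MMSE) linear receiver with $N$ antennas gives
$$\mathcal I_k(\mathbf p)=\min_{\mathbf z^H\mathbf h_k=1}\mathbf z^H\mathbf Z_k\mathbf z=\frac1{\mathbf h_k^H\mathbf Z_k^{-1}\mathbf h_k},\qquad \mathbf Z_k=\mathbf I+\sum_l p_l\mathbf R_{kl}. \tag{1}$$
Here $\mathbf h_k\in\mathbb C^N\setminus\{\mathbf 0\}$ is the direct channel and the $\mathbf R_{kl}\succeq0$ are interference covariances. For $N=1$ this is the linear model.

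**Definition 1.** Let $0<\iota<\infty$. A system of the form (1), with any number of users, is an *$(N,\iota)$-system* if
$$\sum_l p_l\mathbf R_{kl}\preceq\iota\,\mathbf I\qquad\text{for all }k\text{ and all }\mathbf p\in\mathcal P. \tag{2}$$

Condition (2) may follow from the power limits. It is convex and comprehensive in $\mathbf p$, so it can also be imposed as a constraint on arbitrary channels.

## 2. QoS REGION AND ORDER OF A QoS MAPPING

Let $Q_k=f(\mathrm{SINR}_k)$, where $f$ is continuous and strictly decreasing on a nondegenerate interval $\mathcal X\subseteq(0,\infty)$. Thus $Q_k$ is a cost, and increasing mappings are covered by a change of sign. With $\gamma=f^{-1}$ and $\mathbf Q\in f(\mathcal X)^K$, define
$$\mathcal Q=\{\mathbf Q:\ \exists\,\mathbf p\in\mathcal P\text{ with }\mathrm{SINR}_k(\mathbf p)\ge\gamma(Q_k)\ \forall k\},$$
$$C_\gamma(\mathbf Q)=\inf_{\mathbf p\in\mathcal P}\max_k\frac{\gamma(Q_k)}{\mathrm{SINR}_k(\mathbf p)}.$$
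For $\mathbf Q\in\mathcal Q$ there is a componentwise smallest vector $\mathbf p^{opt}(\mathbf Q)>\mathbf 0$ meeting the targets [2]. It lies in $\mathcal P$. Its component sum is denoted by $P_{min}(\mathbf Q)$.

**Definition 2.** The mapping $f$ has *order* $d\in\mathbb R$ if
$$f\big(M_{-d}(x,x')\big)\le(1-\lambda)f(x)+\lambda f(x')\qquad\text{for all }x,x'\in\mathcal X. \tag{3}$$

Equivalently, $f$ is a convex function of $\varphi_{-d}(x)$. Another equivalent form is
$$\gamma\big((1-\lambda)Q+\lambda Q'\big)\le M_{-d}\big(\gamma(Q),\gamma(Q')\big).$$
So order $0$ means that $\gamma$ is log-convex. Order $d$ implies every smaller order. For $f\in C^2$ with $f'<0$, condition (3) reads
$$-1-xf''(x)/f'(x)\ge d\qquad\text{on }\mathcal X. \tag{4}$$
Convexity with respect to means is a classical notion, see e.g. [11].

## 3. GEOMETRICAL PROPERTIES BEYOND LOG-CONVEXITY

We grade the interference functions in a similar way.

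**Definition 3.** Let $t\le1$, and let either $t+\beta>0$ or $t=\beta=0$. An interference function $\mathcal I$ has *type* $(t,\beta)$ if
$$\frac1{\mathcal I(M_t(\mathbf p,\mathbf p'))}\ge M_\beta\Big(\frac1{\mathcal I(\mathbf p)},\frac1{\mathcal I(\mathbf p')}\Big)\qquad\text{for all }\mathbf p,\mathbf p'\in\mathcal P .$$
We put $d(t,\beta)=-t\beta/(t+\beta)$ and $d(0,0)=0$.

Note that $M_t(\mathbf p,\mathbf p')\in\mathcal P$, because $M_t\le M_1$. Type $(0,0)$ is log-convexity of $\mathcal I(e^{\mathbf s})$.

**Theorem 1.** *Let all $\mathcal I_k$ have type $(t,\beta)$, and let $f$ have order $d=d(t,\beta)$. Put $\mathbf Q(\lambda)=(1-\lambda)\mathbf Q+\lambda\mathbf Q'$. Then*
$$C_\gamma(\mathbf Q(\lambda))\le M_{-d}\big(C_\gamma(\mathbf Q),C_\gamma(\mathbf Q')\big).$$
*The region $\mathcal Q$ is convex, and for $\mathbf Q,\mathbf Q'\in\mathcal Q$,*
$$\mathbf p^{opt}(\mathbf Q(\lambda))\le M_t\big(\mathbf p^{opt}(\mathbf Q),\mathbf p^{opt}(\mathbf Q')\big),$$
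$$P_{min}(\mathbf Q(\lambda))\le M_t\big(P_{min}(\mathbf Q),P_{min}(\mathbf Q')\big).$$

The case $t=\beta=0$ gives Theorems 2–4 of [1]. The extension rests on the form of Hölder's inequality familiar from Borell–Brascamp–Lieb theory [12]. The main task is to find the best type for the receivers (1). Define
$$d_N(\iota)=\begin{cases}-\big(\sqrt{1+\iota}-\sqrt\iota\,\big)^2,& N=1\text{ or }\iota\le1/3,\\[2pt] (\iota-1)/2,& N\ge2\text{ and }\iota>1/3.\end{cases} \tag{5}$$
This function is continuous and strictly increasing in $\iota$.

**Theorem 2.** *Let $\theta=\iota/(1+\iota)$. Put $\omega=\sqrt\theta$ in the first case of (5) and $\omega=2\theta$ in the second. In every $(N,\iota)$-system, all $\mathcal I_k$ have type*
$$(t,\beta)=(1-\omega,\ \omega/\theta-1),$$
*and $d(t,\beta)=d_N(\iota)$.*

For $N\ge2$ and $\iota=1$ the type is $(0,1)$. Hence MMSE interference functions are log-convex wherever the interference stays below the noise. For stronger interference, a QoS mapping of positive order compensates for the loss of log-convexity. For weaker interference, $\gamma$ need not be log-convex. The exponent (5) cannot be improved for any $N$ or $\iota$.

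**Theorem 3.** *Fix $N$ and $\iota$. The region $\mathcal Q$ is convex for every $(N,\iota)$-system if and only if $f$ has order $d_N(\iota)$. The equivalence also holds if only systems with individual power limits are admitted.*

The thresholds in Table 1 follow from (4) and (5).

| $f(x)$ | largest order | $N=1$ | $N\ge2$ |
|---|---|---|---|
| $-\log x$, $\ -\log\log(1+x)$, $\ 1/\log(1+x)$ | $0$ | all $\iota$ | $\iota\le1$ |
| $x^{-d}$, $d>0$ | $d$ | all $\iota$ | $\iota\le1+2d$ |
| $\frac12\mathrm{erfc}\sqrt{x/2}$ on $[x_{min},\infty)$, $x_{min}\ge1$ | $(x_{min}-1)/2$ | all $\iota$ | $\iota\le x_{min}$ |
| $\frac12\mathrm{erfc}\sqrt{x/2}$, $\ -\sqrt x$ | $-1/2$ | $\iota\le1/8$ | $\iota\le1/8$ |

**Table 1.** Exact ranges of $\iota$ for which all $(N,\iota)$-systems have a convex region. The domain is $(0,\infty)$ except in the third row.

## 4. COMPLEXITY OF WEIGHTED QoS OPTIMIZATION

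Now let $\mathcal X=(0,\infty)$. For weights $\alpha_k>0$ with $\sum_k\alpha_k=1$, consider
$$\inf_{\mathbf p\in\mathcal P}\ \sum_k\alpha_k f\big(\mathrm{SINR}_k(\mathbf p)\big). \tag{6}$$
With $g(y)=f(1/y)$, this is the objective of [1, Sec. 4]. In model (1), it optimizes powers and receivers jointly.

**Theorem 4.** *(a) Under the assumptions of Theorem 1, problem (6) is convex in the variables $\varphi_t(p_k)$. In particular, this holds for $(N,\iota)$-systems if $f$ has order $d_N(\iota)$.*

*(b) Fix a rational $\iota$ and a polynomial-time computable $f\in C^1$ of order $d_N(\iota)$ with $|xf'(x)|\le C(1+|f(x)|)$ for some constant $C$. For $(N,\iota)$-systems with rational data and individual power limits, an $\epsilon$-optimal allocation can be found in time polynomial in the input length and $\log(1/\epsilon)$.*

The converse requires no smoothness, convexity or computability of $f$.

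**Theorem 5.** *Fix $N$, $\iota$, and a continuous, strictly decreasing $f$ on $(0,\infty)$ which does not have order $d_N(\iota)$. There is an $\epsilon>0$ such that it is NP-hard to compute the value of (6) within additive error $\epsilon$ for $(N,\iota)$-systems with individual power limits. This holds already for real rational channels, covariances of rank at most one, and $\mathbf R_{kk}=\mathbf 0$.*

Thus the geometrical threshold is also the computational one. Letting $\iota$ grow settles the case without an INR bound.

**Corollary 1.** *Consider (6) with individual power limits and a fixed continuous, strictly decreasing $f$ on $(0,\infty)$.*

*(a) For linear interference, the problem is NP-hard whenever $g(e^s)$ is not convex in $s$.*

*(b) For MMSE receivers with $N\ge2$, the problem is NP-hard for every $f$, and no $f$ makes all regions convex.*

Theorem 5 of [1] characterizes convexity of the weighted problem in logarithmic powers by convexity of $g(e^s)$. Part (a) shows that, when this condition fails, no other formulation gives a polynomial algorithm for all linear systems with individual limits, unless P = NP.

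## 5. CONCLUSIONS

Convexity of the QoS region follows from a balance between the type of the interference and the order of the QoS mapping. For MMSE receivers with bounded INR, the balance is given exactly by (5). The same exponent separates convex resource allocation from NP-hard resource allocation.

The thresholds are worst-case statements over channels and numbers of users, so a particular system may remain convex beyond them. The convexity results hold for all convex comprehensive power sets. The converses use individual limits, and we do not claim them for a total power constraint alone.

## Proofs

**Thm. 1.** For positive numbers,
$$M_t(a,a')\,M_\beta(b,b')\ge M_{-d}(ab,a'b'). \tag{7}$$
If $t,\beta>0$, this is Hölder's inequality. If $t<0<\beta$, then $d>0$ and $1/|t|=1/\beta+1/d$, and (7) is Hölder's inequality for the product $1/a=b\cdot(ab)^{-1}$. The case $\beta<0<t$ is symmetric. If $t\beta=0$, then $d=0$ and both means on the left are at least $M_0$.

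Definition 3 and (7) give
$$\mathrm{SINR}_k\big(M_t(\mathbf p,\mathbf p')\big)\ge M_{-d}\big(\mathrm{SINR}_k(\mathbf p),\mathrm{SINR}_k(\mathbf p')\big). \tag{8}$$
Take $\mathbf p=\mathbf p^{opt}(\mathbf Q)$ and $\mathbf p'=\mathbf p^{opt}(\mathbf Q')$. Since $f$ has order $d$, the right side of (8) is at least $\gamma(Q_k(\lambda))$. So $M_t(\mathbf p,\mathbf p')\in\mathcal P$ meets the targets $\mathbf Q(\lambda)$. This proves convexity and the bound on $\mathbf p^{opt}$. As $M_t$ is concave and homogeneous, $\sum_kM_t(p_k,p_k')\le M_t(\sum_kp_k,\sum_kp_k')$, which gives the bound on $P_{min}$.

For $C_\gamma$, take $c>C_\gamma(\mathbf Q)$ and $c'>C_\gamma(\mathbf Q')$. Choose $\mathbf p,\mathbf p'\in\mathcal P$ with SINRs at least $\gamma(Q_k)/c$ and $\gamma(Q_k')/c'$, respectively. Apply (8) with $\lambda$ replaced by
$$\frac{\lambda c'^{-d}}{(1-\lambda)c^{-d}+\lambda c'^{-d}}.$$
In terms of means with the original weight $\lambda$, the resulting SINRs are at least
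$$\frac{M_{-d}(\gamma(Q_k),\gamma(Q_k'))}{M_{-d}(c,c')}\ge\frac{\gamma(Q_k(\lambda))}{M_{-d}(c,c')}.$$
Hence $C_\gamma(\mathbf Q(\lambda))\le M_{-d}(c,c')$. Let $c\downarrow C_\gamma(\mathbf Q)$ and $c'\downarrow C_\gamma(\mathbf Q')$. ■

**Thm. 2.** We have $t<1$, $\beta>0$ and $t+\beta=\omega(1-\theta)/\theta>0$. Moreover,
$$d(t,\beta)=-\frac{(1-\omega)(\omega-\theta)}{\omega(1-\theta)}.$$
This equals $-(1-\sqrt\theta)/(1+\sqrt\theta)$ for $\omega=\sqrt\theta$, and $(2\theta-1)/(2-2\theta)$ for $\omega=2\theta$. These are the values in (5).

Drop the index $k$ and follow the path $\lambda\mapsto M_t(\mathbf p,\mathbf p')$, which stays in $\mathcal P$. Dots denote derivatives in $\lambda$. Write $\dot p_l=u_lp_l$. Since $\varphi_t(p_l)$ is affine in $\lambda$, we have $\ddot p_l=\omega u_l^2p_l$. Put $G=\mathbf h^H\mathbf Z^{-1}\mathbf h$ and
$$\mathbf E_l=p_l\mathbf Z^{-1/2}\mathbf R_l\mathbf Z^{-1/2},\qquad \mathbf U=\sum_lu_l\mathbf E_l,\qquad \mathbf T=\sum_lu_l^2\mathbf E_l .$$
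Let $\mathbf v=\mathbf Z^{-1/2}\mathbf h/\sqrt G$, a unit vector, and $m=\mathbf v^H\mathbf U\mathbf v$. Differentiating $\mathbf Z^{-1}$ gives
$$\dot G/G=-m,\qquad \ddot G/G=2\|\mathbf U\mathbf v\|^2-\omega\,\mathbf v^H\mathbf T\mathbf v .$$
By (2), $\sum_l\mathbf E_l=\mathbf I-\mathbf Z^{-1}\preceq\theta\mathbf I$. For each unit vector $\mathbf w$, the Cauchy–Schwarz inequality yields
$$|\mathbf w^H\mathbf U\mathbf v|^2\le\Big(\sum_l\mathbf w^H\mathbf E_l\mathbf w\Big)\Big(\sum_lu_l^2\,\mathbf v^H\mathbf E_l\mathbf v\Big)\le\theta\,\mathbf v^H\mathbf T\mathbf v .$$
Thus $\|\mathbf U\mathbf v\|^2\le\theta\,\mathbf v^H\mathbf T\mathbf v$, and
$$\ddot G/G\le(1-\beta)\|\mathbf U\mathbf v\|^2\le(1-\beta)m^2 .$$
For $N=1$ the last step is an equality. For $N\ge2$ it holds because $\|\mathbf U\mathbf v\|^2\ge m^2$ and $\omega\ge2\theta$, so that $\beta\ge1$. Therefore $G\ddot G+(\beta-1)\dot G^2\le0$. So $G^\beta$ is concave in $\lambda$, which is the claim. ■

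**Thm. 3.** Sufficiency follows from Theorems 1 and 2. For necessity we use an elementary fact.

**Lemma 1.** *If $F$ is continuous and not convex on an interval, there are an interior point $y_0$, a number $b$ and an $\epsilon>0$ such that $F(y_0+h)\le F(y_0)+bh-\epsilon h^2$ for all small $|h|$.*

*Proof.* On some $[y_1,y_2]$, $F$ exceeds its chord $\ell$ at some point. For small $\epsilon>0$, the function $F(y)-\ell(y)+\epsilon(y-y_1)(y-y_2)$ has a positive maximum on $[y_1,y_2]$. Take a maximizer as $y_0$. ■

*Step 1: a local bound on $f$.* Suppose that $f$ does not have order $d_*=d_N(\iota)$. Write $f=F\circ\varphi_{-d_*}$ and apply Lemma 1, with $y_0=\varphi_{-d_*}(x_0)$. Since $F$ is strictly decreasing, $b<0$. Substitute
$$h=\varphi_{-d_*}(x_0e^q)-y_0=x_0^{-d_*}\big(q-d_*q^2/2+O(q^3)\big).$$
We obtain $c_0>0$ and $d<d_*$ such that
$$f(x_0e^q)\le f(x_0)+c_0\big(-q+dq^2/2\big)\qquad\text{for small }|q|. \tag{9}$$

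*Step 2: a chain of users.* Choose $0<\iota_0<\iota$ with $d<d_N(\iota_0)$, and choose $1<P<\iota/\iota_0$. In this proof, $\theta=\iota_0/(1+\iota_0)$. Take users $0,\dots,L$ with limits $p_0\le1$ and $p_k\le P$ for $k\ge1$. For a parameter $a\in(0,1]$ let
$$\begin{aligned}\mathrm{SINR}_0&=x_0p_0\Big(1-a+\frac a{1-\theta+\theta p_1}\Big),\\ \mathrm{SINR}_k&=\frac{x_0p_k}{1-\theta+\theta p_{k+1}}\quad(0<k<L),\qquad \mathrm{SINR}_L=x_0p_L .\end{aligned} \tag{10}$$
Here receiver $k<L$ hears user $k+1$ on one antenna with power gain $\iota_0$. If $a<1$, receiver $0$ also uses a second, interference-free antenna. We will take $a=1$ if $N=1$. Unused antennas get zero channels. This is an $(N,\iota)$-system, and its INR is strictly below $\iota$.

At $\mathbf p=\mathbf 1$ all SINRs equal $x_0$. No admissible allocation makes all of them larger, since this would force $p_L>1$, then $p_{L-1}>1$, and finally $p_0>1$. We will find admissible $\mathbf p^+,\mathbf p^-$ near $\mathbf 1$ with
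$$f(\mathrm{SINR}_k(\mathbf p^+))+f(\mathrm{SINR}_k(\mathbf p^-))<2f(x_0)\qquad\text{for all }k. \tag{11}$$
The midpoint of their QoS vectors is then infeasible, which proves the theorem.

*Step 3: second-order expansion.* Let $\log p_k(\tau)=u_k\tau+w_k\tau^2/2$, with $u_0=w_0=0$ and the convention $u_{L+1}=w_{L+1}=0$. Put $q_k(\tau)=\log(\mathrm{SINR}_k/x_0)$ and $\Delta_k=q_k''(0)-d\,q_k'(0)^2$. By (9), for $\mathbf p^\pm=\mathbf p(\pm\tau)$ the left side of (11) is at most
$$2f(x_0)-c_0\Delta_k\tau^2+o(\tau^2).$$
So it suffices to make every $\Delta_k$ positive. Differentiating (10) gives, with $\kappa=1-2\theta+(1+d)a\theta$,
$$\Delta_0=-a\theta\,(w_1+\kappa u_1^2),$$
$$\Delta_k=w_k-\theta w_{k+1}-\theta(1-\theta)u_{k+1}^2-d(u_k-\theta u_{k+1})^2,\qquad1\le k\le L .$$
Take $u_k=\xi^{k-1}$ for $1\le k\le L$, and put
$$\rho=\theta\xi^2,\qquad D=\theta(1-\theta)\xi^2+d(1-\theta\xi)^2 .$$
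The $w_k$ cancel in the following sum:
$$\frac{\Delta_0}{a\theta}+\sum_{k=1}^L\theta^{k-1}\Delta_k=-H,\qquad H=\kappa+D\sum_{k=1}^{L-1}\rho^{k-1}+d\rho^{L-1}.$$
If $H<0$, choose $w_L,\dots,w_1$ successively so that $\Delta_L,\dots,\Delta_1$ are positive and sufficiently small. Then $\Delta_0>0$ as well.

*Step 4: making $H$ negative.* If $N=1$ or $\iota_0\le1/3$, take $a=1$ and $\xi=-1/\sqrt\theta$. Then $\rho=1$. Since $d<d_N(\iota_0)$, we have $D=1-\theta+d(1+\sqrt\theta)^2<0$. Thus $H<0$ for large $L$.

Otherwise $N\ge2$ and $\theta>1/4$. Put $c=2\theta-1$ and $\xi=c/\theta$. Then $\rho=c^2/\theta<1$, because $\theta-c^2=(4\theta-1)(1-\theta)$. Using $d_N(\iota_0)=c/(1-c)$, we get
$$D=c(1-\rho)+\big(d-d_N(\iota_0)\big)(1-c)^2 .$$
As $a\to0$ and $L\to\infty$,
$$H\to-c+\frac D{1-\rho}=\frac{(d-d_N(\iota_0))(1-c)^2}{1-\rho}<0 .\qquad■$$

**Thm. 4.** (a) Line segments in the variables $\varphi_t(p_k)$ are the paths $M_t(\mathbf p,\mathbf p')$. They stay in $\mathcal P$. By (8) and (3), each $f(\mathrm{SINR}_k)$ is convex along them.

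(b) Rescale the limits to one, and let $n$ be the input length. The growth condition and Gronwall's inequality give
$$|f(r^{\pm1}x)-f(x)|\le(r^C-1)(1+|f(x)|),\qquad r\ge1. \tag{12}$$
Also, $p_k\|\mathbf h_k\|^2/(1+\iota)\le\mathrm{SINR}_k\le\|\mathbf h_k\|^2$. Hence each cost is at least $-2^{\mathrm{poly}(n)}$, and the objective at $\mathbf 1$ is at most $2^{\mathrm{poly}(n)}$. So every allocation that is no worse than $\mathbf 1$ satisfies
$$\sum_k\alpha_k\big(1+|f(\mathrm{SINR}_k)|\big)\le2^{\mathrm{poly}(n)}.$$

Replace each $p_k$ in such an allocation by $\max(p_k,\tau)$. The new covariances are at most $(1+\iota\tau)\mathbf Z_k$, so no SINR drops by more than the factor $1+\iota\tau$. By (12), the objective grows by at most $\epsilon/2$ for a suitable $\tau=\epsilon2^{-\mathrm{poly}(n)}$.

It remains to optimize over $[\tau,1]^K$. In the new variables this is a box, and the objective is convex and polynomial-time computable. The logarithms of its Lipschitz constant and of the side lengths are polynomially bounded in $n$ and $\log(1/\epsilon)$. The ellipsoid method minimizes such a function within $\epsilon/2$ in polynomial time [13, Ch. 4]. ■

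**Thm. 5.** We turn the chain (10) into a network with two optimal states, and couple copies of it so as to encode MAX-CUT.

Weights are normalized only at the end. We allow zero powers and set $f(0)=f(0+)\in(-\infty,\infty]$, which does not change (6). All costs are then continuous with values in $(-\infty,\infty]$. Two standard compactness facts apply to such functions:

- **F1:** The minimum of a jointly continuous function over a fixed compact set is continuous in the remaining variables.
- **F2:** Suppose $\Phi$ has a unique minimizer $x^*$ on a compact set, and $\Phi(x^*)$, $E(x^*)$ are finite. Then $\min(\Lambda\Phi+E)-\Lambda\Phi(x^*)\to E(x^*)$ as $\Lambda\to\infty$.

All networks below have real channels, covariances of rank at most one, no self-interference, and INR strictly below $\iota$.

**Lemma 2 (switch).** *There is a weighted network with an "output" user of power $p\in[0,B]$ and SINR $x_0p$ with the following property. The cost $\Phi(p)$, minimized over all other powers, has exactly two minimizers: $B$ and some $A\in[0,B)$.*

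*Proof.* Take a chain (10) satisfying (11), and put $\alpha_0=1$. Given positive $\alpha_0,\dots,\alpha_{n-1}$, let $V_n(p)$ be the minimum of $\sum_{k<n}\alpha_kf(\mathrm{SINR}_k)$ over $p_0,\dots,p_{n-1}$ when $p_n=p$. This function is finite, continuous and nondecreasing on $[0,P]$.

We maintain the property that $V_n(1)$ is attained at $p_0=\dots=p_{n-1}=1$. It holds for $n=1$. Consider
$$\Phi_\alpha(p)=V_n(p)+\alpha f(x_0p),\qquad p\in[0,P].$$
If $p=1$ minimizes $\Phi_\alpha$ for some $\alpha>0$, set $\alpha_n=\alpha$. For $n<L$ the property passes to $n+1$, because $\mathrm{SINR}_n=x_0p_n$ when $p_{n+1}=1$. For $n=L$, the vector $\mathbf 1$ would minimize a positively weighted sum of all costs, contradicting (11).

So we reach an $n\le L$ for which $p=1$ minimizes no $\Phi_\alpha$. Delete the users after $n$, and give user $n$ the interference-free SINR $x_0p_n$. Evaluating at $p_0=\dots=p_{n-1}=1$ shows that $V_n(1/2)<V_n(1)$.

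Let $m_-(\alpha)$ and $m_+(\alpha)$ be the minima of $\Phi_\alpha$ on $[0,1]$ and on $[1,P]$. Both are finite and concave in $\alpha>0$, hence continuous. For small $\alpha$,
$$m_-\le V_n(1/2)+\alpha f(x_0/2)<V_n(1)+\alpha f(x_0P)\le m_+ .$$
For large $\alpha$,
$$m_+\le V_n(P)+\alpha f(x_0P)<V_n(0)+\alpha f(x_0)\le m_- .$$
Let $\alpha^*$ be the largest solution of $m_-=m_+$. Then $\Phi_{\alpha^*}(1)>m_-(\alpha^*)$. So for all $\alpha$ slightly above $\alpha^*$,
$$\Phi_\alpha(1)>m_-(\alpha)>m_+(\alpha).$$
Choose such an $\alpha$ at which $m_-$ is differentiable. Every minimizer $A$ on $[0,1]$ satisfies $f(x_0A)=m_-'(\alpha)$, so $A$ is unique. Let $B$ be the smallest $p>1$ with $\Phi_\alpha(p)=m_-(\alpha)$. Give user $n$ the weight $\alpha$ and the power limit $B$. ■

The next lemma is needed only for $N=1$. It provides a user who lowers its power when its interference rises.

**Lemma 3.** *Suppose that $f(e^q)$ is not convex in $q$. There are $\mu>0$ and pairs $0<z<z'$, with $z'/z$ arbitrarily close to one, such that*
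$$\min_{0\le\pi\le1}\ \mu\pi+f(\pi/z) \tag{13}$$
*and the same problem for $z'$ have unique minimizers, and $\pi(z)>\pi(z')$.*

*Proof.* Fix $\mu$. Let $\pi,\pi'$ be any minimizers for $z<z'$, and put $x=\pi/z$, $x'=\pi'/z'$. Then $x\ge x'$. Otherwise both SINRs would be admissible in both problems, and adding the two optimality inequalities would give $\mu(z'-z)(x'-x)\le0$, a contradiction. This monotonicity shows that the minimizer is unique for all but countably many $z$.

It suffices to find one $\mu$ and two points of uniqueness $z<z'$ with $\pi(z)>\pi(z')$. Subdividing $[z,z']$ at points of uniqueness then makes the ratio small. Suppose that no such pair exists.

If some $z$ had two minimizers $\pi_1<\pi_2$, then points of uniqueness $z_-<z<z_+$ close to $z$ would satisfy
$$\pi(z_-)\ge\pi_2z_-/z>\pi_1z_+/z\ge\pi(z_+).$$
So the minimizer is unique for all $\mu,z$, and it is nondecreasing in $z$. By uniqueness it is continuous in $\mu$. It tends to $1$ as $\mu\to0$ and to $0$ as $\mu\to\infty$, so it takes every value in $(0,1)$. Hence the restriction of $f$ to $(0,1/z)$ has a supporting line at every point. Since $z$ is arbitrary, $f$ is convex.

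Now let $x<x'$, and put $s=-f'_+(x)$, $s'=-f'_+(x')$. Then $s\ge s'>0$. For large $\mu$, the minimizers for $z=s/\mu$ and $z=s'/\mu$ are $sx/\mu$ and $s'x'/\mu$. Monotonicity in $z$ gives $sx\ge s'x'$. Thus $xf'_+(x)$ is nondecreasing, and $f(e^q)$ is convex. This is a contradiction. ■

**Lemma 4 (coupler).** *There is a weighted network which hears two external powers $p,p'\in[0,B]$, causes no external interference, and has a finite, continuous, nondecreasing minimum cost $W(p,p')$ with*
$$J:=W(A,A)+W(B,B)-W(A,B)-W(B,A)>0 .$$

*Proof.* All users in this proof have power limit one. A user who disturbs nobody transmits at full power. The gains $\delta,\delta_i>0$ are taken small enough to keep the INR below $\iota$. Finiteness and monotonicity will be evident, and continuity follows from F1.

*Case 1: $N\ge2$.* Use one user with
$$\mathbf h=\begin{bmatrix}\delta A\\1+\delta A\end{bmatrix},\qquad \mathbf Z=\mathbf I+\delta p\begin{bmatrix}1&0\\0&0\end{bmatrix}+\delta p'\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$
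By the Schur complement formula, its SINR is
$$\frac{(1+\delta A)^2}{1+\delta p'}+\frac{\delta^2(A-p')^2/(1+\delta p')^2}{1+\delta p+\delta p'/(1+\delta p')}.$$
This is constant in $p$ for $p'=A$, and strictly decreasing in $p$ for $p'=B$. Hence $J>0$.

*Case 2: $N=1$ and $g$ is not concave.* Lemma 1, applied to $-g$, gives $y_0$ with $g(y_0+h)+g(y_0-h)>2g(y_0)$ for all small $h>0$. Use one user with inverse SINR
$$y_0\,\frac{1+\delta p+\delta p'}{1+\delta A+\delta B}.$$
Then $J=g(y_0+h)+g(y_0-h)-2g(y_0)$, where $h>0$ tends to zero with $\delta$. So $J>0$ for small $\delta$.

*Case 3: $N=1$ and $g$ is concave.* Since $d_1(\iota)<0$, the mapping $f$ does not have order $0$. So Lemma 3 applies. Also, $g$ is not convex, because otherwise $g(e^s)$ would be convex. Lemma 1 gives $y_0$ with $g(y_0+h)+g(y_0-h)<2g(y_0)$ for all small $h>0$.

Take $\mu,z,z'$ from Lemma 3 with $z'/z$ close to one. Choose the small number $\delta$ so that $\zeta(p)=z(1+\delta p)/(1+\delta A)$ satisfies $\zeta(B)=z'$. Write $\pi_A=\pi(z)$ and $\pi_B=\pi(z')$, so that $\pi_A>\pi_B$.

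The first user has power $\pi$, SINR $\pi/\zeta(p)$ and weight $\Lambda$. The second has weight one and inverse SINR
$$y(\pi,p')=y_0\,\frac{1+\delta_1\pi+\delta_2p'}{1+\delta_1\pi_A+\delta_2A},\qquad\text{where }\delta_1(\pi_A-\pi_B)=\delta_2(B-A).$$
Thus $y(\pi_A,A)=y(\pi_B,B)=y_0$, while $y(\pi_A,B)=y_0+h$ and $y(\pi_B,A)=y_0-h$ for a small $h>0$. Consider
$$\widetilde W(p,p')=\min_{0\le\pi\le1}\ \Lambda\big[\mu\pi+f(\pi/\zeta(p))\big]+g(y(\pi,p')).$$
Terms depending on $p$ alone cancel in $J$. By F2, as $\Lambda\to\infty$ the value of $J$ for $\widetilde W$ tends to
$$2g(y_0)-g(y_0+h)-g(y_0-h)>0.$$
Fix $\Lambda$ so that this value of $J$ is positive.

It remains to realize the term $\Lambda\mu\pi$. Since $g$ is concave and strictly increasing, $0<g'_+(1)<\infty$. Add a third user with inverse SINR $1+\delta_3\pi$ and weight $\Lambda\mu/(\delta_3g'_+(1))$. Up to an additive constant, its cost tends to $\Lambda\mu\pi$ uniformly on $[0,1]$ as $\delta_3\to0$. So the three-user network has $J>0$ for small $\delta_3$. ■

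*The cost of an edge.* Put
$$\nu=\frac{W(B,B)-W(A,A)}{f(x_0A)-f(x_0B)}\ge0.$$
Here $f(x_0A)$ is finite because $A$ minimizes $\Phi$. Multiply the weights of the switch by a new constant $\Lambda$, and add $\nu$ to the weight of its output user. The cost of this modified switch is $\Psi(p)=\Lambda\Phi(p)+\nu f(x_0p)$. Define
$$e(p,p')=\Psi(p)+\Psi(p')+W(p,p')+W(p',p).$$
Write $A_0=A$, $A_1=B$ and $e_*=e(A,A)$. By the choice of $\nu$,
$$e(A_i,A_j)=e_*-J\,|i-j|,\qquad i,j\in\{0,1\}.$$

Split $[0,B]$ at $(A+B)/2$ into closed intervals $X_0\ni A$ and $X_1\ni B$. On $X_i\times X_j$, the function $\Phi(p)+\Phi(p')$ has the unique minimizer $(A_i,A_j)$. Given $\eta>0$, F2 therefore provides a $\Lambda$ such that, for all $i,j$,
$$\min_{X_i\times X_j}e>e_*-J|i-j|-\eta,\qquad e(A_i,A_j)<e_*-J|i-j|+\eta . \tag{14}$$

Rescale all powers so that their limits are one, and rescale $A_i,X_i$ accordingly. Keep $e_*,J,A_i,X_i$ fixed. By F1, the strict inequalities (14) survive small changes of the finitely many weights and nonzero channel coefficients. So does the strict INR bound. We may therefore take all these constants to be rational. They depend only on $f,N,\iota,\eta$.

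*The reduction.* Take a graph with $m$ edges and no isolated vertices, and let $\mathrm{mc}$ be the size of its maximum cut. For each vertex $v$, install a modified switch with output power $p_v$, and multiply its weights by $\deg v$. For each edge $vw$, install two couplers, with inputs $(p_v,p_w)$ and $(p_w,p_v)$. This is an $(N,\iota)$-system with $O(m)$ users. Its total weight is $C_1m$ for a constant $C_1$.

Minimizing over all powers except the $p_v$ leaves $\sum_{vw}e(p_v,p_w)$, summed over the edges. Any choice of the $p_v$ defines a cut through membership in $X_0$ or $X_1$. Conversely, every cut is represented by powers in $\{A_0,A_1\}$. Thus (14) gives
$$\big|\mathrm{OPT}-(e_*m-J\cdot\mathrm{mc})\big|\le\eta m .$$
After normalizing the weights, an $\epsilon$-approximation of (6) determines $\mathrm{mc}$ within $(\eta+C_1\epsilon)m/J$. Using fixed rational approximations of $e_*$ and $J$ adds an arbitrarily small multiple of $m$ to this error.

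Since $\mathrm{mc}\ge m/2$, choosing first $\eta$ and then $\epsilon$ small makes the relative error smaller than any prescribed constant. Approximating $\mathrm{mc}$ within any fixed factor below $17/16$ is NP-hard [14]. ■

**Cor. 1.** (a) We have $d_1(\iota)\to0$ as $\iota\to\infty$. If $f$ had order $d_1(\iota)$ for every $\iota$, the limit of (3) would give order $0$, which is convexity of $g(e^s)$. So Theorem 5 applies for some $\iota$.

(b) For $N\ge2$ we have $d_N(\iota)\to\infty$. If $f$ had every order, the limit of (3) would give $f(\min(x,x'))\le(f(x)+f(x'))/2$. This is false for $x\ne x'$. So Theorems 3 and 5 apply for some $\iota$. ■
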